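# Nonparametric Regression of Infinite Order Without Spurious Oscillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat-top kernels exploit every degree of smoothness, but their side lobes add oscillations to the fitted curve. We determine the cost of excluding such artifacts. Call an estimator *variation diminishing of order $q$* if, for every continuous regression function and with prescribed probability, its $q$th derivative has no more sign changes than that of the truth. For a quasi-uniform design and Gaussian errors of known variance, we find the exact order of the minimax $L_p$ risk of these estimators over Hölder balls, for all $q\ge1$, all $1\le p\le\infty$ and every smoothness. It is the classical rate plus $n^{-(m+1/p)/(2m+1)}$, where $m=q+2$ on an interior interval and $m=q+1$ on the whole interval. For each order and loss, a projected flat-top estimator attains this rate for all degrees of smoothness at once. Infinite order therefore survives if and only if $p\le2$. In contrast, an estimator that is variation diminishing of infinitely many orders, at a fixed confidence above one half, attains no polynomial rate.

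## 1 Introduction

Consider observations $Y_i=r(x_i)+\epsilon_i$ taken at fixed points $0<x_1<\dots<x_n<1$, where $r$ is an unknown continuous function on $[0,1]$. The estimator of Gasser and Müller [7] is

$$\hat r_h(x)=\frac1h\sum_{i}Y_i\int_{s_{i-1}}^{s_i}K\Big(\frac{u-x}{h}\Big)\,du,\tag{1}$$

where the $s_i$ are $0$, $1$ and the midpoints between design points. McMurry and Politis [14] took for $K$ a flat-top kernel, whose Fourier transform is smooth and equal to one near the origin. All moments of $K$ of positive order then vanish, so one kernel serves for every degree of smoothness.

A kernel with these moments changes sign infinitely often. Convolving it with a monotone step produces local extremes, and convolving it with a convex corner produces inflection points. McMurry and Politis shape the Fourier transform to keep the side lobes small, but no choice removes them. Schoenberg [16] showed that the convolutions which never increase the number of sign changes have kernels of one sign, and such kernels have order at most two. This paper asks whether the conflict between high order and correct shape belongs to convolution or to the statistical problem itself.

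Earlier estimators that control shape come with rates of fixed order. Mammen [12] studied least squares under a given bound on the number of sign changes of $r^{(q)}$, and obtained the rate of smoothness $q$. When no bound is given, one can minimize the count over a confidence region, as in Donoho [5] and Davies and Kovac [3]. The closest work is Davies, Kovac and Meise [4], who do this for local extremes and for inflection points. The rates they derive from these constraints at typical points are $(\log n/n)^{1/3}$ and $(\log n/n)^{2/5}$. They also propose combining shape with smoothness regularization. Li, Guo and Munk [11] obtain nearly optimal rates for step function estimators up to smoothness one. Tests and confidence statements for the sign of a derivative are developed in [1, 6, 9, 15].

We find the best possible rate for each order $q$, each Hölder smoothness and each $L_p$ loss, assuming Gaussian errors of known variance and a quasi-uniform design. For $p\le2$, spurious oscillation can be excluded with no loss in rate, however smooth $r$ may be. For $p>2$, every estimator that excludes it has finite order. We compute that order, and it is lower when the loss includes the edges. The main tool is an approximation result that transfers the number of sign changes of an arbitrary function to an accurate approximation of a smooth one, using only a few local averages.

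Section 2 states the results and Section 3 constructs the estimator. The proofs are in Section 4.

## 2 Convergence Rates

The first assumption covers the quantile designs of [14]. The second is stronger than the uncorrelated errors assumed there.

**Assumption 1** *There are constants $c_1,c_2>0$ such that $c_1/n\le x_{i+1}-x_i\le c_2/n$ for $1\le i<n$, and $x_1\le c_2/n$, $1-x_n\le c_2/n$.*

**Assumption 2** *The errors are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known.*

For $\beta,L>0$ put $k=\lceil\beta\rceil-1$. The Hölder ball $\Sigma(\beta,L)$ consists of the functions on $[0,1]$ with $|r^{(j)}|\le L$ for $j\le k$ and $|r^{(k)}(x)-r^{(k)}(y)|\le L|x-y|^{\beta-k}$. These balls decrease as $\beta$ increases.

Fix an integer $q\ge1$ and a level $\alpha\in(0,1)$. Let $V(\varphi)$ be the least $j$ such that the domain of $\varphi$ splits into $j+1$ intervals, on each of which $\varphi\ge0$ almost everywhere or $\varphi\le0$ almost everywhere. Let $\mathcal F$ be the class of functions whose $(q-1)$th derivative is Lipschitz.

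**Definition 1** *For continuous $r$, let $S_q(r)\le\infty$ be the least $j$ such that $r$ is a uniform limit of functions $f\in\mathcal F$ with $V(f^{(q)})\le j$. An estimator $\tilde r$ with values in $C[0,1]$ is variation diminishing of order $q$ if*

$$P_r\{S_q(\tilde r)\le S_q(r)\}\ge1-\alpha\tag{2}$$

*for every continuous $r$.*

If $r$ has $q$ continuous derivatives, then $S_q(r)=V(r^{(q)})$. Thus $S_1$ counts local extremes and $S_2$ counts inflection points. The limit in the definition admits functions with corners.

The loss is the norm $\|\cdot\|_{p,J}$ of $L_p(J)$, where $1\le p\le\infty$ and $J$ is either $[0,1]$ or a nondegenerate closed interval in $(0,1)$. Put

$$m=\begin{cases}q+1&\text{if }J=[0,1],\\ q+2&\text{if }J\subset(0,1),\end{cases}\qquad\qquad \kappa_n=n^{-(m+1/p)/(2m+1)}.$$

The classical minimax rate is $\psi_n(\beta)=n^{-\beta/(2\beta+1)}$ for $p<\infty$, and $\psi_n(\beta)=(\log n/n)^{\beta/(2\beta+1)}$ for $p=\infty$.

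The lower bound needs much less than Definition 1.

**Theorem 1** *Let Assumptions 1–2 hold, let $\gamma,L>0$, and put $\mu=\max\{m,\gamma\}$. For all large $n$ there is a polynomial $r_0$ of degree $m$, lying in $\Sigma(\beta,L)$ for every $\beta$, with the following property. If $\tilde r$ satisfies (2) for all infinitely differentiable $r\in\Sigma(\gamma,L)$ with $r^{(q)}\ge0$, then*

$$E_{r_0}\|\tilde r-r_0\|_{p,J}\ge c\,n^{-\frac{\mu+1/p}{2\mu+1}},\qquad \sup_{x\in J}E_{r_0}|\tilde r(x)-r_0(x)|^2\ge c\,n^{-\frac{2\mu}{2\mu+1}}.$$

*The constant $c>0$ does not depend on $n$ or $\tilde r$.*

For $p>2$ the first exponent is less than $1/2$. Infinite order is then lost even if (2) is required only on a Hölder ball of arbitrarily high smoothness. The same holds for the maximal pointwise mean squared error. The next theorem shows that there is no further obstruction.

**Theorem 2** *Let Assumptions 1–2 hold, and fix $q,\alpha,p$ and $J$. The estimator $\tilde r$ of Section 3 is variation diminishing of order $q$ for every $n\ge4$. For every $\beta,L>0$ there is a constant $C$ such that, for all large $n$,*

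$$\sup_{r\in\Sigma(\beta,L)}E_r\|\tilde r-r\|_{p,J}\le C\{\psi_n(\beta)+\kappa_n\}.$$

*The estimator uses neither $\beta$ nor $L$, nor any bound on them.*

**Corollary 3** *Under Assumptions 1–2, with the infimum taken over the variation diminishing estimators of order $q$,*

$$\inf_{\tilde r}\sup_{r\in\Sigma(\beta,L)}E_r\|\tilde r-r\|_{p,J}\asymp\psi_n(\beta)+\kappa_n.$$

*This is the classical rate if and only if $\beta\le\beta^*$, where*

$$\beta^*=\infty\ \ (p\le2),\qquad \beta^*=\frac{mp+1}{p-2}\ \ (2<p<\infty),\qquad \beta^*=m\ \ (p=\infty).$$

Table 1 gives the first cases.

| Feature | Interval | $\beta^*$, $p\le2$ | $\beta^*$, $p=4$ | $\beta^*$, $p=\infty$ | Best uniform rate |
|---|---|---|---|---|---|
| Local extremes | whole | $\infty$ | $9/2$ | $2$ | $n^{-2/5}$ |
| Local extremes | interior | $\infty$ | $13/2$ | $3$ | $n^{-3/7}$ |
| Inflection points | whole | $\infty$ | $13/2$ | $3$ | $n^{-3/7}$ |
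| Inflection points | interior | $\infty$ | $17/2$ | $4$ | $n^{-4/9}$ |

Table 1: The highest smoothness that can be exploited without surplus features.

Convolution with a Gaussian density diminishes the sign changes of all derivatives at once. With noisy data this property is far more expensive than any single order.

**Theorem 4** *Let Assumptions 1–2 hold, and let $\alpha<1/2$ and $q'\ge q+3$. If $\tilde r$ is variation diminishing of both orders $q$ and $q'$, then for every $\beta,L>0$ and all large $n$,*

$$\sup_{r\in\Sigma(\beta,L)}E_r\|\tilde r-r\|_{1,J}\ge c\,n^{-2/(2q+5)}.$$

*Hence estimators that are variation diminishing of every order in a fixed infinite set attain no rate $n^{-\eta}$, $\eta>0$, on any Hölder ball.*

The guarantee (2) concerns the number of features and does not locate them. We make no claim about sharp constants or about the cost of computing $\tilde r$.

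## 3 A Variation Diminishing Flat-Top Estimator

The odd-numbered observations give a pilot estimate. The even-numbered ones give a lower confidence bound for $S_q(r)$, by the principle of [3, 5]. The pilot is then projected, as in [13], on the functions that respect this bound. The essential choice is that of the local averages from which the bound is computed.

**The pilot.** Let $K$ be a flat-top kernel whose Fourier transform has compact support. Let $K_+$ be a Schwartz function supported in $[0,\infty)$, with integral one and all higher moments zero. One is obtained by averaging the dilates of Stein's function [17, Chapter VI, §3.2] against a smooth density supported in $[1,2]$. Compute (1) from the odd observations, using $K_+(u)$ for $x<1/3$, $K_+(-u)$ for $x>2/3$, and $K(u)$ in between.

The bandwidth is selected by a rule of Goldenshluger–Lepski type [8]. Let $s(h)=C_1(nh)^{-1/2}$, with an extra factor $\sqrt{\log n}$ if $p=\infty$. Here $C_1$ is a large constant depending on $p,\sigma,c_1,c_2$ and the kernels. With $h$ and $h'$ running over the powers of two in $[1/n,1]$, let $\hat h$ minimize

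$$B(h)+2s(h),\qquad B(h)=\max_{h'\le h}\big(\|\hat r_{h'}-\hat r_h\|_p-2s(h')\big)_+ .$$

The norm is that of $L_p[0,1]$. The pilot is $\hat r=\hat r_{\hat h}$.

**The partition attached to a smooth function.** Let $g\in\Sigma(\beta,L)$ and $\nu>1$, and put $h=\nu^{-1/(2\beta+1)}$. For a closed dyadic interval $Q$, let $\tau_Q=(\nu|Q|)^{-1/2}$. Let $Q^*$ be the part in $[0,1]$ of the concentric interval $5Q$. We write $\|\cdot\|_I$ for the supremum norm on $I$. Two constants $\Lambda$ and $N$, depending only on $q,k,L$, are fixed in Section 4.

Start from the dyadic intervals with length in $(h/2,h]$. If $\beta\le q$, stop. Otherwise put $G_Q=\|g^{(q)}\|_{Q^*}$, and call $Q$ *steep* if $G_Q|Q|^q>\Lambda\tau_Q$. Call a steep interval *active* if at least one of the following holds:

- (type 1) $Q^*$ contains a zero of $g^{(q)}$ and an endpoint of $[0,1]$;
- (type 2) $Q^*$ contains two distinct zeros of $g^{(q)}$.

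Bisect active intervals until none remains. The resulting intervals are *blocks*. Cut each block into $N$ equal *windows*, and each window into $M=(2q+1)(6q+1)$ equal *cells*. Write $Q'\sim Q$ if the two blocks are equal or adjacent.

**Proposition 5** *Let $f\in\mathcal F$ with $V(f^{(q)})<\infty$. Suppose that every cell of each block $Q$ contains a point at which $|f-g|\le e_Q$. Then there is $F\in\mathcal F$ such that $V(F^{(q)})\le V(f^{(q)})$ and, for every block $Q$,*

$$\|F-g\|_Q\le C\max_{Q'\sim Q}(\tau_{Q'}+e_{Q'}).$$

*The constant depends only on $q,k,L$.*

No bound is assumed on $f$ between the given points, or on its derivatives.

**The confidence bound.** If $J=[0,1]$, put $J'=J$. Otherwise fix a closed interval $J'\subset(0,1)$ with $J$ in its interior.

Let $\Theta$ consist of the pairs $\theta=(\beta,L)$ in which $L$ is a positive integer and $\beta$ is a positive rational or, when it is finite, $\beta^*$. Choose weights $\pi_\theta$ with sum one, proportional to $(abL)^{-2}$ if $\beta=a/b$ in lowest terms, and to $L^{-2}$ if $\beta$ is irrational.

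For each $\theta$, let $g_\theta\in\Sigma(\beta,L)$ minimize $\|g-\hat r\|_p$ to within $1/n$. Form its cells with $\nu=n$, except that $\nu=n/\log n$ when $p=\infty$ and $\beta\le m$. For a vector or function $v$, let $\bar v$ be the step function whose value on each cell is the mean of $v$ over the even design points in that cell. For this purpose cells are taken half open. Let $\rho_\theta$ be the $(1-\alpha\pi_\theta)$-quantile of $\|\bar\epsilon\|_{p,J'}$ given the odd observations. Put

$$\hat\jmath_\theta=\min\big\{V(f^{(q)}):f\in\mathcal F,\ \|\bar Y-\bar f\|_{p,J'}<\rho_\theta\big\},\qquad \hat\jmath=\max_\theta\hat\jmath_\theta.\tag{3}$$

If some cell has no even design point, set $\hat\jmath_\theta=0$. Polynomial interpolation shows that $\hat\jmath\le n$.

**The estimator.** Let $\tilde r$ minimize $\|F-\hat r\|_{p,J}$, to within $1/n$, over the $F\in\mathcal F$ with $V(F^{(q)})\le\hat\jmath$. All approximate minimizers are taken from fixed countable dense sets, so that $\tilde r$ is measurable.

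## 4 Technical Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the member of the Hölder ball.

PROOF OF THEOREM 1: Let $x_*=0$ if $J=[0,1]$, and let $x_*$ be the midpoint of $J$ otherwise. Let $\phi$ be a polynomial with $\phi^{(q)}(t)=t^{m-q}-1$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $w(t)=\chi(t/R)\,t^q/q!$.

We have $w^{(q)}=1$ on $[-R,R]$, and $\sup|w^{(q)}|$ does not depend on $R$. For a large fixed $R$ it follows that $\phi^{(q)}+w^{(q)}\ge0$, on the line if $m=q+2$ and on $[0,\infty)$ if $m=q+1$. With $\delta=n^{-1/(2\mu+1)}$, define

$$r_0(x)=a\delta^\mu\phi\Big(\frac{x-x_*}\delta\Big),\qquad r_1(x)=r_0(x)+a\delta^\mu w\Big(\frac{x-x_*}\delta\Big).$$

Since $\mu\ge m$, all derivatives of $r_0$ are bounded by $Ca$. Since $\mu\ge\gamma$, we have $r_1-r_0\in\Sigma(\gamma,Ca)$. For small fixed $a>0$, therefore, $r_0$ lies in every $\Sigma(\beta,L)$ and $r_1\in\Sigma(\gamma,L)$. Also $r_1^{(q)}\ge0$.

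The two functions differ at no more than $Cn\delta$ design points. The Kullback–Leibler divergence between the two laws is thus at most $Ca^2n\delta^{2\mu+1}=Ca^2$. For small $a$, Pinsker's inequality and (2) at $r_1$ give

$$P_{r_0}\{S_q(\tilde r)=0\}\ge(1-\alpha)/2.$$

Take nonzero smooth functions $\Phi_-,\Phi_+\ge0$, supported in $(0,1)$ and $(1,3)$ respectively. Put $T_\pm(u)=(-1)^q\int u\,\Phi_\pm^{(q)}$. Then $T_-(\phi)<0<T_+(\phi)$. If $S_q(F)=0$, the function $u(t)=F(x_*+\delta t)/(a\delta^\mu)$ satisfies $T_-(u)T_+(u)\ge0$, so $\int_0^3|u-\phi|\ge c$. Hence

$$E_{r_0}\int_{x_*}^{x_*+3\delta}|\tilde r-r_0|\ge c\,\delta^{\mu+1}.$$

Hölder's inequality gives the first claim. Fubini's theorem and Jensen's inequality give the second. □

Theorem 2 requires four lemmas. We use the Gaussian concentration inequality [2, Theorem 5.6]: a function of a standard normal vector with Lipschitz constant $\ell$ exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2\ell^2)\}$. Put $\bar p=\max\{p,2\}$.

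**Lemma 6** *For all $\beta,L>0$, $\ \sup_{r\in\Sigma(\beta,L)}E_r\|\hat r-r\|_p\le C\psi_n(\beta)$.*

PROOF: The kernel used at $x$ reproduces the Taylor polynomial of $r$ at $x$. The part of its support outside $[0,1]$ is at distance at least $1/3$ from $x$. By rapid decay, the bias of $\hat r_h$ is therefore at most $b(h)=C(h^\beta+n^{-\min(\beta,1)})$ on $[0,1]$.

Write the noise in $\hat r_h$ as $\xi_h=\sum w_i\epsilon_i$. The weights satisfy $|w_i|\le C/(nh)$, $\sum|w_i|\le C$ and $\int|w_i|\le C/n$. Thus $\operatorname{Var}\xi_h(x)\le C/(nh)$. Moreover, the map $\epsilon\mapsto\xi_h$ has norm at most $Cn^{-1/2}$ into $L_2$ and $C(nh)^{-1/2}$ into $L_\infty$, hence at most $C(nh)^{-1/2}h^{1/\bar p}$ into $L_p$. For $p<\infty$ and large $C_1$, concentration gives

$$E(\|\xi_h\|_p-s(h))_+\le C(nh)^{-1/2}\exp(-ch^{-2/\bar p}).$$

For $p=\infty$ the left side is at most $C/n$. This follows from a union bound on a grid of mesh $n^{-3}$, since $\xi_h$ has Lipschitz constant $Cn\max|\epsilon_i|$ on each third of $[0,1]$. In both cases $X=\max_h(\|\xi_h\|_p-s(h))_+$ satisfies $EX\le Cn^{-1/2}$.

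For every $h$, the definition of $\hat h$ gives $\|\hat r-\hat r_h\|_p\le2\{B(h)+2s(h)\}$. Also $B(h)\le2b(h)+2X$. Hence $E\|\hat r-r\|_p\le C\{b(h)+s(h)+n^{-1/2}\}$, and it remains to optimize over $h$. □

The partition is a decomposition of Whitney type; see [17]. By equivalence of norms and Markov's inequality for polynomials, there is $c_0=c_0(k)\in(0,1/2)$ with the following property. Every polynomial $T$ of degree at most $k$ satisfies $|T|\ge4c_0\|T\|_{5Q}$ on some subinterval of $Q$ of length $c_0|Q|$. We take

$$\Lambda=25\cdot6^{k+1}L/c_0.$$

**Lemma 7** *The blocks attached to $g\in\Sigma(\beta,L)$ and $\nu$ have the following properties.*

*(i) The bisection terminates, and the lengths of adjacent blocks differ by a factor of at most two. In particular, $Q'\subset Q^*$ whenever $Q'\sim Q$.*

*(ii) A steep block $Q$ contains an interval $Q^\circ$ of length $c_0|Q|$ on which $|g^{(q)}|\ge c_0G_Q$.*

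*(iii) Let $\nu$ be large. Every block that meets $J'$ has length at least $\frac12\min\{h,\nu^{-1/(2m+1)}\}$. For $2<s<\infty$, the sum over these blocks satisfies*

$$\sum|Q|\tau_Q^s\le C\big(h^{\beta s}+\nu^{-(ms+1)/(2m+1)}\big).\tag{4}$$

*The constant and the threshold for $\nu$ depend on $\beta$ only through $k$.*

PROOF: The case $\beta\le q$ is immediate, so let $\beta>q$. All intervals considered have $|Q|\le h$, and hence $|Q|^\beta\le\tau_Q$.

(i) A steep interval has $L|Q|^q>\Lambda\tau_Q$, so its length is bounded below. Suppose that adjacent blocks had $|Q'|\le|Q|/4$. The parent $Q_1$ of $Q'$ is active, and $Q_1^*\subset Q^*$ and $|Q_1|\le|Q|$. Then $Q$ is active, a contradiction.

(ii) Let $T$ be a Taylor polynomial of $g^{(q)}$ of degree $k-q$ at a point of $Q$. By steepness,

$$\|g^{(q)}-T\|_{Q^*}\le L(5|Q|)^{\beta-q}\le c_0G_Q.$$

Thus $\|T\|_{5Q}\ge G_Q/2$, and the definition of $c_0$ gives the claim.

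(iii) If $g^{(q)}$ has at least $k-q+1$ zeros in an interval $H$, Rolle's theorem gives

$$\|g^{(j)}\|_H\le L|H|^{\beta-j},\qquad q\le j\le k.\tag{5}$$

Consequently, if $Q$ is steep, an interval of length at most $6|Q|$ containing $Q^*$ has at most $k-q$ zeros of $g^{(q)}$.

An active interval of type $i\in\{1,2\}$ can therefore exist only if $d=q+i\le k$. Rolle's theorem then gives $G_Q\le(5|Q|)^i\|g^{(d)}\|_{Q^*}$, and steepness yields

$$\|g^{(d)}\|_{Q^*}>6^{k+1}L\,\nu^{-1/2}|Q|^{-d-1/2}.\tag{6}$$

In particular $|Q|>\nu^{-1/(2d+1)}$. Intervals of type 1 lie within $3h$ of an endpoint, so for large $\nu$ they miss $J'$ unless $J=[0,1]$. This proves the bound on lengths.

The blocks of the initial length contribute at most $Ch^{\beta s}$ to (4). Every other block has an active parent, so it suffices to bound the sum over active intervals. The term $|Q|\tau_Q^s=\nu^{-s/2}|Q|^{1-s/2}$ decreases geometrically as $|Q|$ doubles. There are at most six intervals of type 1 of each length. They contribute at most $C\nu^{-(ds+1)/(2d+1)}$ with $d=q+1$, and only when $J=[0,1]$.

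For type 2, put $d=q+2$. Let $Z$ be the finite set of zeros of $g^{(q)}$ that lie in $Q^*$ for some active $Q$ of this type. For $\zeta\in Z$, let $\delta_\zeta$ be the least length of such a $Q$. Define $D_\zeta$ by

$$D_\zeta^{\beta-d}=\nu^{-1/2}\delta_\zeta^{-d-1/2}.$$

Then $D_\zeta\ge h$ because $\delta_\zeta\le h$, and $D_\zeta\le1$ by (6).

Divide $Z$ into groups of $k+1$ consecutive points, leaving at most $k$ over. Let $\zeta$ belong to a group of diameter $D$, and let $Q$ attain $\delta_\zeta$. The union $H$ of $Q^*$ with the convex hull of the group contains $k+1$ zeros. Hence $6\delta_\zeta<|H|\le D+5\delta_\zeta$, which gives $|H|\le6D$. Now (5) and (6) show that $D_\zeta\le D$. The diameters of the groups sum to at most one, so

$$\sum_{\zeta\in Z}D_\zeta\le2k+1.$$

A given $\zeta$ lies in $Q^*$ for at most six intervals of each length. The contribution of type 2 is therefore at most

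$$C\sum_\zeta\nu^{-s/2}\delta_\zeta^{1-s/2}=C\nu^{-\frac{ds+1}{2d+1}}\sum_\zeta D_\zeta^{\,a},\qquad a=\frac{(\beta-d)(s-2)}{2d+1}.$$

If $a\ge1$, the last sum is bounded. If $a<1$, it is at most $Ch^{a-1}$, and $\nu^{-(ds+1)/(2d+1)}h^{a-1}=h^{\beta s}$. Since $(ds+1)/(2d+1)$ increases with $d$, (4) follows. □

We next prepare for Proposition 5. The number $V(\varphi)$ is also the largest $j$ for which $\varphi$ has strictly alternating signs on sets $A_0<\dots<A_j$ of positive measure. This gives two rules.

- **(S1)** $V$ does not increase if $\varphi$ is replaced, on an interval, by a function whose sequence of signs there is a subsequence of that of $\varphi$.
- **(S2)** If $[0,1]$ is cut into three intervals, $V(\varphi)$ lies between the sum of the three local counts and that sum plus two.

The *jet* of $f$ at $y$ is $(f(y),\dots,f^{(q-1)}(y))$. Functions in $\mathcal F$ can be joined at any point where their jets agree. Let $\Pi$ be the space of polynomials of degree less than $q$. The next lemma starts from Carathéodory's reduction, a standard device for moment problems [10].

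**Lemma 8** *Let $f\in\mathcal F$ with $V(f^{(q)})<\infty$, and let $y<z$. There is a function $F\in\mathcal F$ on $[y,z]$, with the same jets as $f$ at $y$ and $z$, such that $F^{(q)}$ is $f^{(q)}$ times a nonnegative step function and, for all $P\in\Pi$,*

$$\|F-P\|_{[y,z]}\le C_q\max_{j<q}\ \max_{x\in\{y,z\}}(z-y)^j|(f-P)^{(j)}(x)|.$$

PROOF: Rescale so that $[y,z]=[0,1]$. Write $f^{(q)}$ as a finite sum of functions $\varphi_i$, each of one sign, supported on consecutive intervals. The vector of its moments of orders $0,\dots,q-1$ is the sum of the moment vectors of the $\varphi_i$. By Carathéodory's theorem for cones, some nonnegative combination $\varphi$ of at most $q$ of the $\varphi_i$ has the same moments.

Let $F$ have the jet of $f$ at $0$, and let $F^{(q)}=\varphi$. By Taylor's formula, $F$ also has the jet of $f$ at $1$. Let $\eta$ be the maximum in the statement. The same formula bounds the moments of $\varphi$ by $C\eta$, and shows that

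$$|F(x)-P(x)|\le C\eta+\Big|\int_0^1H_x\varphi\Big|,\qquad H_x(t)=(x-t)^{q-1}1\{t<x\}.$$

Since $V(\varphi)\le q-1$, there are distinct points $t_1,\dots,t_j$, with $j\le q-1$, such that $\omega\varphi$ has one sign, where $\omega(t)=\prod_i(t-t_i)$. The divided differences of $H_x$ of order at most $q-1$ are bounded by $C$. Newton's interpolation formula at $t_1,\dots,t_j$ therefore gives $T\in\Pi$, with bounded coefficients, such that $|H_x-T|\le C|\omega|$. Hence

$$\Big|\int H_x\varphi\Big|\le\Big|\int T\varphi\Big|+C\Big|\int\omega\varphi\Big|\le C\eta,$$

because $\omega\in\Pi$ as well. □

**Lemma 9** *Let $[0,1]$ be partitioned into windows, with adjacent lengths differing by a factor of at most two. Let each window be cut into $M$ equal cells. Let $g$ be continuous, and let $f\in\mathcal F$ with $V(f^{(q)})<\infty$. Suppose that every cell of each window $W$ contains a point at which $|f-g|\le e_W$. Then there are $f_1\in\mathcal F$ with $V(f_1^{(q)})\le V(f^{(q)})$, and points $y_W\in W$, such that for all $P\in\Pi$ and $j<q$,*

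$$|W|^j|(f_1-P)^{(j)}(y_W)|\le C_q(\|g-P\|_W+e_W),\tag{7}$$

$$\|f_1-g\|_W\le C_q\Big(\|g-P\|_{W^+}+\max_{W'\subset W^+}e_{W'}\Big).\tag{8}$$

*Here $W^+$ is the union of $W$ and the adjacent windows.*

PROOF: We first arrange (7), one window at a time.

Suppose that $f^{(q)}$ has at most $2q$ sign changes in $W$. Then it has one sign on some $6q$ consecutive cells. From every second one of these take the given point. This yields $t_1<\dots<t_{3q}$, at least $|W|/M$ apart, at which $u=f-P$ is bounded by $\eta=\|g-P\|_W+e_W$.

By the mean value theorem for divided differences, for each $j<q$ the hull of any $q$ consecutive $t_i$ contains a point where $|u^{(j)}|\le C\eta|W|^{-j}$. The function $u^{(q-1)}$ is monotone on $[t_1,t_{3q}]$. Using the first $q$ and the last $q$ points, we get $|u^{(q-1)}|\le C\eta|W|^{1-q}$ on $[t_{q+1},t_{2q}]$. Using the middle $q$ points and integrating, we get $|u^{(j)}|\le C\eta|W|^{-j}$ there for all $j<q$. Thus $f$ itself satisfies (7) at $y_W=t_{q+1}$.

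Suppose instead that $f^{(q)}$ has at least $2q+1$ sign changes in $W$. Let $y_W$ be the midpoint, and let $P_W\in\Pi$ be a best uniform approximation to $g$ on $W$. On each half of $W$, replace $f$ by the polynomial of degree at most $2q-1$ that has the jet of $P_W$ at $y_W$ and the jet of $f$ at the other end. The new $q$th derivative has at most $2q-1$ sign changes in $W$, so by (S2) the total count does not increase. Since $\|P_W-P\|_W\le2\|g-P\|_W$, Markov's inequality for polynomials gives (7).

Now apply Lemma 8 between each pair of consecutive points $y_W$. To the left of the first point and to the right of the last, use the member of $\Pi$ with the jet at that point. Call the result $f_1$. The jets at the $y_W$ are unchanged, and by (S1) the count does not increase. Lemma 8 and (7) bound $\|f_1-P\|_W$ by the right side of (8), and (8) follows. □

PROOF OF PROPOSITION 5: Apply Lemma 9, with $e_W=e_Q$ for $W\subset Q$. If $\beta\le q$, take for $P$ a Taylor polynomial of $g$ of degree $k$. Then $\|g-P\|_{W^+}\le C|Q|^\beta\le C\tau_Q$, and $F=f_1$ suffices.

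Let $\beta>q$. A Taylor polynomial of degree $q-1$ in (8) gives

$$\|f_1-g\|_Q\le C\Big(G_Q|Q|^q+\max_{Q'\sim Q}e_{Q'}\Big).\tag{9}$$

Call a block $Q$ *anchored* if it is steep and $e_Q\le G_Qw^q$, where $w=|Q|/N$. A block that is not anchored satisfies

$$G_Q|Q|^q\le\Lambda\tau_Q+N^qe_Q.\tag{10}$$

On anchored blocks (9) may be too weak. We shall pass from $f_1$ to $g$ itself there, without creating sign changes.

Let $Q$ be anchored. If $N\ge8/c_0$, the first and last quarters of $Q^\circ$ each contain a window. Let $y<z$ be the points $y_W$ of these two windows, so that $z-y\ge c_0|Q|/2$. By (7), applied with the Taylor polynomials of $g$,

$$|(f_1-g)^{(j)}(x)|\le C_qG_Qw^{q-j},\qquad x\in\{y,z\},\ j<q.$$

Let $R_y,R_z\in\Pi$ have the jets of $f_1-g$ at $y$ and $z$. Fix a smooth function $\chi$ that equals one near $0$ and vanishes on $[1/3,1]$. On $[y,z]$ put

$$U(x)=\chi\Big(\frac{x-y}{z-y}\Big)R_y(x)+\chi\Big(\frac{z-x}{z-y}\Big)R_z(x).$$

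Then $|U|\le C_qG_Q|Q|^q$, and Leibniz's rule gives

$$|U^{(q)}|\le C_qG_Q\sum_{j<q}\Big(\frac w{z-y}\Big)^{q-j}\le\frac{C_q'G_Q}{c_0N}.$$

Fix an integer $N\ge8/c_0$ for which the right side is less than $c_0G_Q$. By Lemma 7(ii), $(g+U)^{(q)}$ then has one strict sign on $[y,z]$.

The function $g+U$ has the jets of $f_1$ at $y$ and $z$, so the two $q$th derivatives have the same integral over $[y,z]$. Hence $f_1^{(q)}$ takes that sign on a set of positive measure. By (S1), replacing $f_1$ with $g+U$ on $[y,z]$ does not increase the count.

Do this in every anchored block, and call the result $f_2$. It still satisfies (9). In each anchored block $Q$ it coincides with $g$ near the point $z_Q=(y+z)/2$.

Suppose that $Q$ and $Q'$ are adjacent anchored blocks. The interval between $z_Q$ and $z_{Q'}$ lies in $Q^*$. Since $Q$ is steep and not active, $g^{(q)}$ has at most one zero on this interval. Near both ends, $g^{(q)}$ is nonzero and equals $f_2^{(q)}$. By (S1), we may replace $f_2$ by $g$ on the interval. Similarly, if an anchored block $Q$ contains $0$ or $1$, then $g^{(q)}$ has no zero in $Q$, and we may replace $f_2$ by $g$ between $z_Q$ and that endpoint. Let $F$ be the result of all these replacements.

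We have $V(F^{(q)})\le V(f^{(q)})$, and $F$ satisfies (9). There are three cases.

- If all $Q'\sim Q$ are anchored, then $F=g$ on $Q$.
- If $Q$ is not anchored, then (9) and (10) give the claim.
- If $Q$ is anchored and a neighbor $Q'$ is not, then $Q^\circ\subset(Q')^*$ gives $c_0G_Q\le G_{Q'}$. The claim follows from (9), and (10) for $Q'$. □

PROOF OF THEOREM 2: Condition on the odd observations. With probability at least $1-\alpha$, we have $\|\bar Y-\bar r\|_{p,J'}<\rho_\theta$ for every $\theta$ whose cells all contain even design points. For each such $\theta$, this strict inequality also holds with $r$ replaced by any function uniformly close enough to it. Definition 1 then gives $\hat\jmath_\theta\le S_q(r)$. Thus $S_q(\tilde r)\le\hat\jmath\le S_q(r)$, which proves (2).

Now let $r\in\Sigma(\beta,L)$. Take $\theta=(\beta',\lceil L\rceil)\in\Theta$, where $\beta'\le\beta$ is chosen below and is bounded away from zero. Put $g=g_\theta$, and let $h$ and the blocks be those attached to $g$. Since $r\in\Sigma(\beta',\lceil L\rceil)$,

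$$\|g-r\|_p\le2\|\hat r-r\|_p+1/n.$$

By Lemma 7(iii) for the whole interval, $n|I|\to\infty$ uniformly over the cells $I$. Each cell therefore contains at least $cn|I|$ even design points. Each of these is an endpoint of a subinterval of $I$ of length $c_1/n$, and these subintervals do not overlap. Hölder continuity of $r-g$ and Jensen's inequality give

$$\|\bar r-\bar g\|_p\le C\|r-g\|_p+Cn^{-\min(\beta',1)}.$$

Let $f$ attain the minimum $\hat\jmath_\theta$ in (3). By the intermediate value theorem, each cell contains a point where $f-g$ equals $\bar f-\bar g$. Proposition 5 therefore applies, with $e_Q$ the largest value of $|\bar f-\bar g|$ on the cells of $Q$.

Let $\tau$ be the step function equal to $\tau_Q$ on $Q$. Each block has $NM$ equal cells, and for large $n$ the blocks that meet $J$ lie in $J'$ together with their neighbors. We obtain $F$ with $V(F^{(q)})\le\hat\jmath$ and

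$$\|F-g\|_{p,J}\le C\big(\|\tau\|_{p,J'}+\|\bar f-\bar g\|_{p,J'}\big).$$

Write $\bar f-\bar g=(\bar f-\bar Y)+\bar\epsilon+(\bar r-\bar g)$, and compare $\tilde r$ with $F$. This gives

$$\|\tilde r-r\|_{p,J}\le C\big(\|\hat r-r\|_p+n^{-\min(\beta',1)}+\|\tau\|_{p,J'}+\|\bar\epsilon\|_{p,J'}+\rho_\theta\big).\tag{11}$$

Lemma 6 bounds the expectation of the first term. The second is negligible for each choice of $\beta'$ below. Let $A$ be the conditional mean of $\|\bar\epsilon\|_{p,J'}$. It remains to bound $\|\tau\|_{p,J'}$, $A$ and $\rho_\theta$, uniformly in $g$.

On the cells of $Q$, the values of $\bar\epsilon$ are independent centered normal variables with standard deviation at most $C(n|Q|)^{-1/2}$. By Lemma 7(iii), the Lipschitz constant of $\|\bar\epsilon\|_{p,J'}$ in the standardized variables is at most

$$\ell=Cn^{-1/2}\big(\min\{h,\nu^{-1/(2m+1)}\}\big)^{1/\bar p-1/2}.$$

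Concentration and Markov's inequality give

$$\rho_\theta\le A+\ell\sqrt{2\log\{1/(\alpha\pi_\theta)\}},\qquad \rho_\theta\le A/(\alpha\pi_\theta).\tag{12}$$

If $p<\infty$, then $A\le C\|\tau\|_{p,J'}$.

*Case I: $p<\infty$ and $\beta<\beta^*$.* Choose $\beta'\in[\beta-1/\log n,\beta]$ with denominator $\lceil\log n\rceil$. Then $h^{\beta'}\le C\psi_n(\beta)$ and $\log(1/\pi_\theta)\le C\log\log n$. If $p>2$, use (4) with $s=p$. If $p\le2$, use it with a fixed $s>2$ satisfying $\beta(s-2)\le ms+1$. In either case $\|\tau\|_{p,J'}\le C\psi_n(\beta)$. Moreover,

$$\ell\le C\big(h^{\beta'+1/\bar p}+n^{-(m+1/\bar p)/(2m+1)}\big),$$

which is smaller than $\psi_n(\beta)$ by a power of $n$. The first bound in (12) gives $\rho_\theta\le C\psi_n(\beta)$.

*Case II: $p<\infty$ and $\beta\ge\beta^*$.* Take $\beta'=\beta^*$. Then $h^{\beta'}=\kappa_n$, and (4) gives $\|\tau\|_{p,J'}\le C\kappa_n$. The weight $\pi_\theta$ is fixed, so the second bound in (12) gives $\rho_\theta\le C\kappa_n$.

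*Case III: $p=\infty$ and $\beta\le m$.* Choose $\beta'$ as in Case I. Here $\nu=n/\log n$, and the blocks that meet $J'$ have length at least $h/2$. Thus $\|\tau\|_{\infty,J'}\le C\psi_n(\beta)$. Both $\ell$ and the standard deviations on $J'$ are at most $C\psi_n(\beta)/\sqrt{\log n}$. There are at most $n$ cells, so $A\le C\psi_n(\beta)$. The first bound in (12) gives the same for $\rho_\theta$.

*Case IV: $p=\infty$ and $\beta>m$.* Fix a rational $\beta'\in(m,\beta]$, and fix $s\ge3$ with $\beta'(s-2)\ge ms+1$. The second term in (4) then dominates. Since $n|Q|\tau_Q^2=1$, the blocks that meet $J'$ satisfy

$$\sum\tau_Q^{s-2}=n\sum|Q|\tau_Q^s\le Cn^{-m(s-2)/(2m+1)}=C\kappa_n^{s-2}.$$

Bounding maxima by $\ell_{s-2}$ norms gives $\|\tau\|_{\infty,J'}+A\le C\kappa_n$. The second bound in (12) gives $\rho_\theta\le C\kappa_n$.

Taking expectations in (11) completes the proof. □

PROOF OF COROLLARY 3: Theorem 2 gives the upper bound, and Theorem 1 with $\gamma=m$ gives the lower bound $c\kappa_n$. The lower bound $c\psi_n(\beta)$ holds for all estimators; see Stone [18] and Tsybakov [19, Chapter 2]. Its proof by disjoint bumps in $J$ needs only that an interval of length $h\ge1/n$ contain $O(nh)$ design points. Comparing the two exponents gives $\beta^*$. □

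PROOF OF THEOREM 4: Use the interior construction from the proof of Theorem 1, with $x_*$ the midpoint of $J$ and $\mu=q+2$. Then $\delta=n^{-1/(2q+5)}$ and

$$r_0^{(q)}(x)=a\{(x-x_*)^2-\delta^2\},\qquad S_{q'}(r_0)=0,\qquad S_q(r_1)=0.$$

Choose $a$ so small that the two laws are within $(1-2\alpha)/2$ in total variation. Under $r_0$, the event $S_q(\tilde r)=S_{q'}(\tilde r)=0$ then has probability at least $(1-2\alpha)/2$.

On this event put $u=\tilde r-r_0$. Since $r_0^{(q')}=0$, the distribution $u^{(q')}$ is a measure of one sign on $(0,1)$. Let $J_0$ be the open middle half of $J$. Testing against a fixed smooth bump shows that the mass of this measure on $J_0$ is at most $C\|u\|_{1,J}$.

On $J_0$, write $u$ as the $q'$-fold integral of the measure plus a polynomial of degree less than $q'$. The integral and its first $q'-2$ derivatives are continuous and bounded by $C\|u\|_{1,J}$. By equivalence of norms, the same holds for the polynomial. Hence $\|u^{(q)}\|_{J_0}\le C\|u\|_{1,J}$.

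Finally, $\tilde r^{(q)}$ has one sign on $J_0$, whereas $r_0^{(q)}(x_*)=-a\delta^2$ and $r_0^{(q)}(x_*+2\delta)=3a\delta^2$. Thus $\|u^{(q)}\|_{J_0}\ge a\delta^2$, and $E_{r_0}\|u\|_{1,J}\ge c\delta^2$. The last assertion follows by taking $q$ arbitrarily large. □
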